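# ARBITRARY CONNECTED LIMIT SETS IN SEQUENTIAL QUADRATIC PROGRAMMING WITH PENALIZATION OF THE DISPLACEMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnans and Launay proved, under boundedness and qualification hypotheses, that the limit points of their extension of Newton's method form a connected set of stationary points. We show that no further topological property holds, even for polynomial data. Given $m$ and the increment used to update the penalization of the displacement, we construct one polynomial problem on which every nonempty compact connected subset of $\mathbb R^m$ occurs, up to homeomorphism, as a limit set. On the same problem, convergence fails from an open set of starting points. The cause is the use of multipliers computed at null steps. If these are discarded, we prove that bounded runs converge on analytic problems whose active constraint gradients are linearly independent. Neither strict complementarity nor a second-order condition is needed. This result becomes false if the exponent 3 in the descent test of the algorithm is increased.

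**Key words.** nonlinear programming, Newton's method, exact penalization, limit sets, Łojasiewicz inequality

**AMS subject classifications.** 90C30, 90C55, 65K05

## 1. Introduction.

**1.1. The algorithm.** This paper is concerned with the limit points of a globalized Newton method for the problem

$$(P)\qquad \min f(x)\ ;\ g(x)\ll0 .$$

As in [6], the constraints are indexed by $I\cup J$, and $z\ll0$ means that $z_i\le0$ on $I$ and $z_i=0$ on $J$. We write $|\cdot|$ for the Euclidean norm, $L(x,\lambda):=f(x)+\lambda\cdot g(x)$, and

$$\nu(x):=\sum_{I}g_i(x)^++\sum_J|g_i(x)|,\qquad \theta_r:=f+r\nu,\qquad \Delta_r(x,d):=r\nu(x)-f'(x)d .$$

With $M:=\nabla_x^2L(x,\lambda)$, directions are stationary points of

$$Q_\alpha(x,\lambda)\qquad \min_d\ f'(x)d+\tfrac12d\cdot Md+\tfrac\alpha2|d|^2\ ;\ g(x)+g'(x)d\ll0,$$

that is, solutions of

$$\nabla_xL(x,\mu)+Md+\alpha d=0,\quad g(x)+g'(x)d\ll0,\quad \mu_I\ge0,\quad \mu\cdot(g(x)+g'(x)d)=0. \tag{1}$$

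A direction is used only if it passes the descent test

$$\Delta_r(x,d)\ge|d|^p. \tag{2}$$

ALGORITHM 1. The parameters are $p\ge2$, $\sigma>0$, $\gamma\in(0,1/2)$ and $\beta,\varepsilon\in(0,1)$. Start from $(x^0,\lambda^0)$ with $\alpha_0=0$, and repeat for $k=0,1,\dots$

1. Set $M^k:=\nabla_x^2L(x^k,\lambda^k)$ and compute a stationary pair $(d^k,\mu^k)$ of $Q_{\alpha_k}(x^k,\lambda^k)$. Let $I_k^*:=J\cup\{i\in I;\ \mu_i^k>0\}$. If $k=0$, set $r_{-1}:=\|\mu^0\|_\infty+1$.
2. Keep $r_k=r_{k-1}$ if, for $r=r_{k-1}$, (2) holds and $\theta_r(x^k+d^k)\le\theta_r(x^k)-\gamma\Delta_r(x^k,d^k)$. Otherwise set $r_k:=\max(r_{k-1},\lfloor\|\mu^k\|_\infty+2\rfloor)$. Let $\Delta_k:=\Delta_{r_k}(x^k,d^k)$.
3. If $\Delta_k<|d^k|^p$, make a *null step*: $\rho_k:=0$, $x^{k+1}:=x^k$. Otherwise let $v^k$ solve
$$\min|v|\ ;\ g(x^k+d^k)+g'(x^k)v\ll0,\ \text{ with equality on } I_k^* \tag{3}$$
(take $v^k=0$ if (3) is infeasible). Set $x^{k+1}:=x^k+\rho_kd^k+\rho_k^2v^k$, where $\rho_k$ is the largest of $1,\beta,\beta^2,\dots$ for which $\theta_{r_k}(x^{k+1})\le\theta_{r_k}(x^k)-\gamma\rho_k\Delta_k$.
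4. Set $\alpha_{k+1}:=0$ if $\rho_k=1$, $\alpha_{k+1}:=\alpha_k$ if $\varepsilon<\rho_k<1$, and $\alpha_{k+1}:=\alpha_k+\sigma$ if $\rho_k\le\varepsilon$.
5. With $B_k:=\alpha_k|d^k|+|M^kd^k|$, set $\lambda^{k+1}:=\mu^k$ if $B_k\le1$, and $\lambda^{k+1}:=\mu^k/(1+B_k)$ otherwise.

For $p=3$ this is the method of Bonnans and Launay [6, Theorem 4.2], implemented with the $\ell^1$ penalty, the Euclidean norm and a constant increment $\sigma$. An exponent $p>2$ is needed to recover Newton's method locally: for $p=2$, the test rejects the Newton step of $f(x)=x^2/4$ at every $x\neq0$.

**1.2. Convergence of the iterates.** We call the set of limit points of $\{x^k\}$ the *limit set*. A *continuum* is a nonempty compact connected set. The qualification hypothesis of [6] is

$$\begin{gathered}\text{for every } x \text{, the system } g(x)+g'(x)d\ll0 \text{ is feasible,}\\ \text{and at each of its solutions the active gradients are linearly independent.}\end{gathered}\tag{4}$$

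THEOREM 1.1 ([6, Theorem 4.2(a)]). *Let $p=3$, let $f,g$ be smooth, and assume that* (4) *holds and that $\{x^k\}$, $\{d^k\}$ are bounded. Then $\{r_k\}$ and $\{\alpha_k\}$ are bounded, and the limit set is a continuum of stationary points of $(P)$.*

Convergence of the whole sequence is obtained in [6] under a strong second-order condition. Later work showed that such conditions can often be replaced by analyticity, through the inequality of Łojasiewicz [9]. This was done for descent methods with an angle condition by Absil, Mahony and Andrews [1]; see also [2], [10]. Bolte and Pauwels [4] proved convergence, for semialgebraic or analytic data, of sequential quadratic programming methods whose subproblems are strongly convex upper models. These results do not cover Algorithm 1, whose Hessians may be singular or indefinite.

In the other direction, nonconvergence is known for smooth nonanalytic functions [1], [5]. Dai [7] gave a polynomial on which the BFGS method cycles near nonstationary points. When vanishing perturbations of a flow may be chosen freely, the possible limit sets are described by the theory of asymptotic pseudotrajectories [3]. Here the data and the algorithm are fixed, and only the starting point is free. We know of no earlier result realizing all continua as limit sets of an optimization method on one polynomial problem.

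**1.3. Our contribution.** In §2 we prove a converse of Theorem 1.1. For given $p>2$, $\sigma$ and $m$, a single polynomial problem produces a copy of every continuum of $\mathbb R^m$ as a limit set. Thus, up to homeomorphism, the limit sets allowed by the hypotheses of Theorem 1.1 are exactly the continua of Euclidean spaces, even if the data are required to be polynomial. The problem is tuned to the value of $\sigma$, and its solutions are not isolated, so the local results of [6] are not affected.

The construction exploits the multiplier computed at a null step. In §3 we discard that multiplier. For $p\le3$ and analytic data, we then prove convergence of the iterates under boundedness and linear independence hypotheses. In §4 we show that this fails for every $p>3$ when $\varepsilon<\beta$. So the largest exponent that guarantees convergence on analytic problems is 2 for Algorithm 1 and 3 for the modified algorithm.

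## 2. A polynomial problem with prescribed limit sets.

Let $S\subset\mathbb R^m$ be the simplex whose vertices are $e_0:=0$ and the basis vectors $e_1,\dots,e_m$. Every continuum of $\mathbb R^m$ is similar to a subset of $S$.

THEOREM 2.1. *Let $p>2$, $\sigma>0$ and $m\ge2$. There exist a problem $(P)$ in $4m+7$ variables, with polynomial data and compact feasible set, satisfying* (4)*, and an injective polynomial map $\iota$ from $S$ into its set of global solutions, with the following properties. They hold for all $\beta,\gamma,\varepsilon$ and all choices of stationary pairs in Algorithm* 1.

(i) *For every continuum $K\subset S$ there is $x^0$ such that the run starting from $(x^0,0)$ has limit set $\iota(K)$.*

(ii) *For a nonempty open set of pairs $(x^0,\lambda^0)$, the limit set is a simple closed curve of global solutions.*

*In these runs all generated sequences are bounded, and null steps alternate with unit steps. Each unit step comes from a quadratic program that is strictly convex on its feasible set.*

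The idea is as follows. A null step reads one digit of a very small variable $s$ and records it in the multiplier. This multiplier determines the next Hessian. The next step then moves a variable $y\in\mathbb R^m$ toward the vertex named by the digit, and shifts the digits of $s$.

**Normalization.** Replace $(f,g)$ by $\sigma\eta^2(f,g)(\cdot/\eta)$ and $\alpha$ by $\sigma\alpha$, where $\eta>0$. This multiplies $x,d,v$ by $\eta$, $M$ by $\sigma$, and $\theta_r,\Delta_r$ by $\sigma\eta^2$. It leaves $\mu$ unchanged. Hence we may assume $\sigma=1$, provided that we use the test

$$\Delta_r(x,d)\ge\sigma^{-1}\eta^{p-2}|d|^p \tag{5}$$

and that the rule $\lambda^{k+1}=\mu^k$ applies whenever $B_k\le1/(\sigma\eta)$.

Fix an even integer $N\ge10$ with $p(N-2)>2N-2$. In the runs below, $B_k$ and $|\mu^k|$, hence also $r_k$, are bounded by a constant $B$ depending only on $N$ and $m$. We fix $\eta<1/(\sigma B)$, so that $\lambda^{k+1}=\mu^k$ throughout.

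**Construction.** Let $\kappa:=(N+2)/(N+1)$, and take equally spaced points $1=\kappa_0<\dots<\kappa_{m+2}=\kappa$. For $0\le j\le m+1$, let $A_j$ be the closed middle third of $[\kappa_j,\kappa_{j+1}]$. We define affine maps $T_j(w)=(1-a_j)w+b_j$ and vector fields $W_j$ on $\mathbb R^m$:

- For $j\le m$, $T_j$ is the decreasing affine map of $A_j$ onto $[1,\kappa]$, and $W_j(y):=(N-2)(e_j-y)$.
- $T_{m+1}$ is constant, equal to the midpoint of $A_{m+1}$, and $W_{m+1}(y):=(-y_2,y_1,0,\dots,0)$.

In all cases $a_j\ge1$.

The variables are $x=(\xi,u,z)$, where $\xi=(t,s,y)\in\mathbb R\times\mathbb R\times\mathbb R^m$, $u=(u_0,\dots,u_{m+1})$ and $z\in\mathbb R^{2m+3}$. Directions are split accordingly. Put

$$\psi(\xi):=\Big((\tfrac12y_i^2)_{i\le m},\ (\tfrac12t^2y_i)_{i\le m},\ \tfrac12t^2,\ ts,\ \tfrac12s^2\Big),\qquad c(x):=\psi(\xi)-z .$$

The components of $\psi''(\xi)(d_\xi,d_\xi)$ are

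$$d_{y_i}^2,\qquad y_id_t^2+2t\,d_td_{y_i},\qquad d_t^2,\qquad 2d_td_s,\qquad d_s^2. \tag{6}$$

Their combinations with coefficients polynomial in $\xi$ are exactly the combinations, with such coefficients, of $d_{y_i}^2$, $t\,d_td_{y_i}$, $d_t^2$, $d_td_s$ and $d_s^2$. The forms $|d_\xi|^2$ and $|\psi'(\xi)d_\xi|^2$ are of this kind, and so is the right side of (7) below. Hence there are polynomial maps $P_j(\xi)$ such that

$$P_j\cdot\psi''(d_\xi,d_\xi)+|d_\xi|^2+|\psi'd_\xi|^2+d_s^2=d_t^2+|t\,d_y+d_tW_j(y)|^2+\frac{(d_s+b_jt\,d_t)^2}{a_j}. \tag{7}$$

Set $P_{-1}:=0$, $E_i:=P_i-P_{i-1}$ and $\varphi_i(\xi):=t^{N+1}(\kappa s-\kappa_it^N)$. Our problem is

$$\begin{gathered}\min\ \frac{t^N}N+\frac{s^2}2+\sum_{i=0}^{m+1}u_i\big(\varphi_i(\xi)-E_i(\xi)\cdot c(x)\big)\ ;\\ c(x)=0,\qquad 0\le u_i\le1,\qquad -2\le y_i\le2,\qquad -\bar t\le t,s\le\bar t,\end{gathered}\tag{8}$$

where $\bar t:=1/(4N(m+2))$.

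Since $\partial c/\partial z=-\mathrm{Id}$ and the other constraints are bounds on $(\xi,u)$, hypothesis (4) holds. Each quadratic program has a nonempty compact feasible set, hence a stationary point. On the feasible set of (8) we have $|\varphi_i|\le4|t|^{N+1}$, so the cost is nonnegative. Therefore, for $y\in[-2,2]^m$, the point $\iota(y)$ defined by $\xi=(0,0,y)$, $u=0$, $z=\psi(\xi)$ is a global solution.

Multipliers of bounds do not enter the Hessian. In the rest of this section, $\lambda$ and $\mu$ denote the multipliers of $c$. We say that $(x,\lambda)$ is *of type $j$* if

$$0<t\le t_*,\quad u=0,\quad |c(x)|<t^{2N+2},\quad |\lambda_i|<1\ \ (i\le m),\quad |\lambda_i|<t^{N-1/2}\ \ (i>m), \tag{9}$$

and if in addition $|y|\le3/2$ and $w:=s/t^N\in A_j$. The constants in $O(\cdot)$ depend only on $N$ and $m$. The number $t_*>0$ is chosen last, sufficiently small.

The proof of the theorem relies on three lemmas, which are established afterward.

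*Proof of Theorem* 2.1. (a) Let $(x,\lambda)$ be of type $j$, with $\alpha=0$, and put $h:=t^{N-2}$. By Lemmas 2.1 and 2.2, the algorithm makes a null step and then a unit step, after which $\alpha=0$ again. The new pair satisfies (9), and

$$t_+=t\big(1-h+O(t^2h)\big),\qquad y_+=y+hW_j(y)+O(t^2h),\qquad w_+=T_j(w)+O(t^2). \tag{10}$$

For fixed $j$, the point $x_+$ is a continuous function of $x$ alone. We index these double steps by $l$.

Suppose that a run has a type at every $l$. Then $t_l\downarrow0$ and $1/h_{l+1}-1/h_l\to N-2$, so that

$$(N-2)h_l=\frac{1+o(1)}{l+1},\qquad \sum_lt_l^2h_l=O(t_0^2). \tag{11}$$

Since $s\to0$ and $c\to0$, its limit set is the image under $\iota$ of the set of limit points of $\{y^l\}$.

(b) We prove (i). Let $j_0,j_1,\dots\in\{0,\dots,m\}$ be the sequence associated with $K$ by Lemma 2.3. Start from $t=t_*$, $s=w_0t_*^N$, $y=0$, $u=0$, $z=\psi(\xi)$, $\lambda=0$. We select $w_0$ by the usual nested interval argument of one-dimensional dynamics (see [8]).

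For $j\le m$, (10) shows that $y_+$ is a convex combination of $y$ and $e_j+O(t^2)$. So the bound $|y|\le3/2$ is preserved.

Let $X_0:=A_{j_0}$. Suppose that $X_l$ is a compact interval of values of $w_0$ for which the first $l+1$ pairs have types $j_0,\dots,j_l$, and which $w_l$ maps onto $A_{j_l}$. Then $w_{l+1}$ is continuous on $X_l$, and it takes values within $O(t_*^2)$ of both $1$ and $\kappa$. Its range therefore contains $A_{j_{l+1}}$, and it maps some compact interval $X_{l+1}\subset X_l$ onto $A_{j_{l+1}}$.

Take $w_0\in\bigcap_lX_l$. By (10) and (11), $(l+1)y^{l+1}=ly^l+e_{j_l}+o(1)$. Hence

$$y^l=\frac1l\sum_{i<l}e_{j_i}+o(1),$$

and the set of limit points of $\{y^l\}$ is $K$.

(c) We prove (ii). Start as in (b), but with $y=e_1$ and with $w_0$ at the midpoint of $A_{m+1}$. As long as the type is $m+1$, the complex number $Y:=y_1+\mathrm iy_2$ satisfies

$$Y_+=(1+\mathrm ih)Y+O(t^2h),$$

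and the other coordinates of $y$ change by $O(t^2h)$. Since $h^2\le t^2h$, the total variation of $|Y|$ and of these coordinates is $O(t_*^2)$. So the type remains $m+1$ forever, the other coordinates converge, and $|Y|$ tends to a limit close to 1. The argument of $Y$ increases by $h_l(1+o(1))$. These increments tend to zero and have infinite sum. Thus the limit points of $\{y^l\}$ form a circle.

Now perturb the starting pair slightly, in all variables. The stationary pairs of the first quadratic program remain bounded. By passing to the limit in (1), each of them is close to a stationary pair of the unperturbed program. So the first step is still null, and its multiplier is close to $P_{m+1}(\xi)$.

The second program remains strictly convex on its feasible set, and its solution and multipliers change little. In particular, the multipliers of $u\ge0$ stay positive. The test (5) and the acceptance test for $\rho=1$ hold strictly, so they persist. Hence the new point has $u=0$ exactly, and the new pair is of type $m+1$ with $y$ close to $e_1$. The preceding argument applies from there. □

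We turn to the lemmas. When $u=0$, eliminating $d_z=c+\psi'd_\xi$ from $Q_\alpha(x,\lambda)$ leaves a problem with bound constraints only. Its cost is

$$\begin{aligned}q={}&t^{N-1}d_t+\tfrac{N-1}2t^{N-2}d_t^2+sd_s+\tfrac12d_s^2+\tfrac12\lambda\cdot\psi''(d_\xi,d_\xi)+\sum_id_{u_i}\Lambda_i\\&+\tfrac\alpha2\big(|d_\xi|^2+|d_u|^2+|c+\psi'd_\xi|^2\big),\end{aligned}\tag{12}$$

where $\Lambda_i:=\varphi_i+\varphi_i'd_\xi-(E_i'd_\xi)\cdot c$. The $z$-component of (1) gives

$$\mu=\sum_id_{u_i}E_i(\xi)+\alpha d_z. \tag{13}$$

For a pair of any type, $\partial_t\varphi_i=O(t^{2N})$ and $\partial_s\varphi_i=O(t^{N+1})$.

LEMMA 2.1. *If $(x,\lambda)$ is of type $j$, then every stationary pair of $Q_0(x,\lambda)$ satisfies $\mu=P_j(\xi)$ and produces a null step.*

*Proof.* The components $d_y$ and $d_u$ are bounded by the constraints. Fix them. By (6) and (9), $q$ is strictly convex in $(d_t,d_s)$, and its unconstrained minimizer solves

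$$\begin{aligned}\big((N-1)t^{N-2}+O(t^{N-1/2})\big)d_t+O(t^{N-1/2})d_s&=-t^{N-1}+O(t^{N+1/2}),\\ O(t^{N-1/2})d_t+\big(1+O(t^{N-1/2})\big)d_s&=-s+O(t^{N+1}).\end{aligned}$$

Thus $d_t=-t/(N-1)+O(t^2)$ and $d_s=-s+O(t^{N+1/2})$. This point satisfies the bounds strictly, so these estimates hold at every stationary point. Substituting them and using $(N+1)\kappa=N+2$, we find

$$\Lambda_i=\frac{N+2}{N-1}\,t^{2N+1}\big(\kappa_i-w+O(t^{1/2})\big).$$

As $w\in A_j$, this is negative for $i\le j$ and positive for $i>j$. Stationarity forces $d_{u_i}=1$ for $i\le j$ and $d_{u_i}=0$ for $i>j$. Then (13) gives $\mu=P_j(\xi)$.

The matrix $M$, the direction $d$, and by (1) the multipliers of the bounds, are all $O(1)$. Finally $|d|\ge d_{u_0}=1$, while $\Delta_r(x,d)=O(t^N)$. So (5) fails. □

LEMMA 2.2. *Let $(x,\lambda)$ be of type $j$. Then $Q_1(x,P_j(\xi))$ is strictly convex on its feasible set, and at its solution the multipliers of $u\ge0$ are positive. The test* (5) *and the acceptance test for $\rho=1$ hold strictly. The pair $(x_+,\mu)$, where $x_+:=x+d+v$, depends continuously on $x$ and satisfies* (9) *and* (10).

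*Proof.* (a) Put $\tilde d_y:=t\,d_y+d_tW_j$ and $\tilde d_s:=d_s+b_jt\,d_t$. By (7), for $d_u=0$ the cost (12) equals, up to a constant,

$$(t^{N-1}-b_jts)d_t+s\tilde d_s+c\cdot\psi'd_\xi+\tfrac12\Big[(1+(N-1)h)d_t^2+|\tilde d_y|^2+\tilde d_s^2/a_j\Big].$$

The bracket is at least a constant times $t^2|d_\xi|^2$. The Hessian of $q$ with respect to $d_u$ is the identity, and the mixed block is $O(t^{N+1})$. Hence $q$ is strictly convex.

As a linear form in $(d_t,\tilde d_s,\tilde d_y)$, the term $c\cdot\psi'd_\xi$ has coefficients $O(t^{2N+1})$. So the unconstrained minimizer for $d_u=0$ satisfies

$$d_t=-th(1+O(t^2)),\qquad d_y=hW_j(y)+O(t^2h),\qquad s+d_s=t^N\big(T_j(w)+O(t^2)\big). \tag{14}$$

At this point the bounds on $\xi$ are inactive, and

$$\partial q/\partial d_{u_i}=\Lambda_i=t^{2N+1}\big(\kappa T_j(w)-\kappa_i+O(t^2)\big)>0,$$

because $T_j(w)\ge1$ and $\kappa_i\le\kappa_{m+1}<\kappa$. It is therefore the solution, and $|d|=O(h)$.

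(b) The vector whose only nonzero block is $v_z=c(x+d)=O(h^2)$ is feasible for (3). Hence $|v|=O(h^2)$, and the bounds on $\xi$ are inactive in (3). So $v$ is the least-norm solution of $c(x+d)+c'(x)v=0$, $v_u=0$. It depends continuously on $x$, as do $d$ and $\mu$.

Since $h^2\le t^{N+6}$, (14) implies (10). Moreover

$$c(x_+)=O(|d||v|+|v|^2)=O(h^3)=O(t^{2N+4}).$$

By (13), $\mu=c+\psi'd_\xi$. Its first $m$ components are $O(h)$ and the others are $O(t^N)$. This proves (9) for the new pair.

(c) For $u=0$ the cost in (8) is $t^N/N+s^2/2$. As $s$, $s_+$ and $d_s$ are $O(t^N)$, both $\Delta_r(x,d)$ and $\theta_r(x)-\theta_r(x_+)$ equal $t^{2N-2}(1+O(t^2))$. Since $|d|^p=O(t^{p(N-2)})$ and $p(N-2)>2N-2$, both tests hold strictly. □

The last lemma is a classical fact about frequencies of digits; see Volkmann [11]. We include a proof.

LEMMA 2.3. *For every continuum $K\subset S$ there are $j_0,j_1,\dots\in\{0,\dots,m\}$ such that $K$ is the set of limit points of $l^{-1}\sum_{i<l}e_{j_i}$.*

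*Proof.* Since $K$ is compact and connected, for each $n$ it contains a finite $1/n$-dense chain with steps at most $1/n$, starting at any prescribed point. Join these chains end to end by segments, which lie in $S$. Traverse the resulting polygonal line, visiting all its vertices, with an $l$th step of length at most $1/((l+2)\log(l+2))$. This is possible because these lengths have infinite sum.

We obtain points $\pi^l\in S$ whose set of limit points is $K$ and which satisfy $l|\pi^{l+1}-\pi^l|\to0$. Summation by parts gives $l^{-1}\sum_{i<l}\pi^i-\pi^l\to0$.

It remains to keep $R^l:=\sum_{i<l}(\pi^i-e_{j_i})$ bounded. Use barycentric coordinates, and let $j_l$ index a largest coordinate of $R^l+\pi^l$. This coordinate is positive, since the coordinates sum to 1. By induction, all coordinates of $R^l$ exceed $-1$. They sum to zero, so they are bounded. □

## 3. A convergent variant of the algorithm.

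We now remove the mechanism used in §2.

ALGORITHM 2. Proceed as in Algorithm 1, except that $\lambda^{k+1}:=\lambda^k$ after a null step.

THEOREM 3.1. *Let $f$ and $g$ be real analytic. Consider an infinite run of Algorithm* 2 *with $2\le p\le3$, or of Algorithm* 1 *with $p=2$. Assume that $x^k,d^k,v^k,\mu^k,\alpha_k$ are bounded, and that the gradients of the active constraints are linearly independent at each feasible limit point. Then $\sum_k|x^{k+1}-x^k|<\infty$, and $\{x^k\}$ converges to a stationary point of $(P)$.*

For $p=3$ and under (4), the bounds on $\alpha_k$ and $\mu^k$ follow from the others by [6, Theorem 4.1], because $\{M^k\}$ is bounded for both algorithms.

Under the hypotheses of the theorem, $\{\lambda^k\}$ and $\{M^k\}$ are bounded and $r_k$ is eventually equal to a constant $r$. We write $\theta:=\theta_r$. The sequence $\theta(x^k)$ eventually decreases to a limit $\bar f$. Since $\{\alpha_k\}$ is bounded, infinitely many steps are not null.

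From now on we consider only non-null steps of large index, and we omit the index. The subscripts $-$ and $+$ refer to the previous and the next such step, and $C$ denotes constants independent of the step. Put $\nu:=\nu(x)$ and

$$\delta:=|d|+|d_-|,\qquad \Gamma:=\frac{\theta(x)-\theta(x_+)}\rho\ge\gamma\Delta,\qquad T:=\Gamma+\nu+\delta^3 .$$

The proof uses Lemmas 3.1 and 3.2 below.

*Proof of Theorem* 3.1. (a) By Lemma 3.1, $d\to0$ and $v=O(|d|^2)$. Hence $|x_+-x|\le2\rho|d|$ and $T$ is bounded. By (1), every limit point is stationary. Also, $L(x,\mu)$ and $L(x+d,\mu)$ tend to $\bar f$.

For each of the finitely many possible sets $I^*$, consider the analytic function $(x',\mu_{I^*})\mapsto f(x')+\mu_{I^*}\cdot g_{I^*}(x')$. The Łojasiewicz inequality [9] states that near any point $z_0$ an analytic function $F$ satisfies $|F-F(z_0)|^\vartheta\le C|\nabla F|$ for some $\vartheta<1$. By compactness, there is a single $\vartheta\in[2/3,1)$ such that

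$$|L(x',\mu)-\bar f|^\vartheta\le C\big(|\nabla_xL(x',\mu)|+|g_{I^*}(x')|\big)\qquad\text{for }x'=x\text{ and }x'=x+d. \tag{15}$$

It suffices to find a sequence $\Phi\ge0$, vanishing only if $d=0$, such that

$$\rho|d|\,\Phi^\vartheta\le C(\Phi-\Phi_+). \tag{16}$$

Indeed, concavity then gives $\rho|d|\le C(\Phi^{1-\vartheta}-\Phi_+^{1-\vartheta})$, which is summable. This last step is the standard one [1].

(b) Let $p=2$, and take $\Phi:=\theta(x)-\bar f$. By (1),

$$\theta(x)-L(x,\mu)=\Delta-d\cdot Md-\alpha|d|^2. \tag{17}$$

The right side is at most $C\Delta$, since $\Delta\ge|d|^2$. The right side of (15) at $x'=x$ is $O(|d|)$. So $\Phi^\vartheta\le C\Delta^{1/2}$ and $|d|\Phi^\vartheta\le C\Delta$, which gives (16).

(c) Consider Algorithm 2 with $p\le3$. Then $\Gamma\ge\gamma|d|^3$. Take

$$\Phi:=\theta(x)-\bar f+c_1\nu+c_2|d_-|^3 .$$

By (19) and (20) of Lemma 3.2,

$$\Phi-\Phi_+\ge\rho\Gamma+c_1\rho(\nu-C\Gamma)+c_2\big(\tfrac12|d_-|^3-C\rho(\Gamma+\nu)\big).$$

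Choose first $c_1>0$ and then $c_2>0$ small enough. As $\delta^3\le C(\Gamma+|d_-|^3)$, we obtain

$$\rho T\le C(\Phi-\Phi_+). \tag{18}$$

By (21), $\Phi\le|L(x+d,\mu)-\bar f|+CT$. Then (15) and (22) give $\Phi^\vartheta\le C(\alpha|d|+T^{2/3})$. Since $|d|\le T^{1/3}$, another use of (21) yields $|d|\Phi^\vartheta\le CT$. Together with (18), this proves (16). □

LEMMA 3.1. *Under the hypotheses of Theorem* 3.1*, along non-null steps we have $d\to0$, $v=O(|d|^2)$ and $\mu-\mu_-=O(\delta)$.*

*Proof.* Since $d$ and $v$ are bounded, $\theta(x+\tau d+\tau^2v)\le\theta(x)-\tau\Delta+C\tau^2$ for $\tau\in[0,1]$. Hence $\rho\ge\min(1,\Delta/C)$. As $\sum\rho\Delta<\infty$, we get $\Delta\to0$, and $d\to0$ by (2). Since $\nu=O(|d|)$, all limit points are feasible.

Cover the limit set by finitely many small balls centered in it. On each ball, the set $\mathcal A$ of constraints active at the center has uniformly independent gradients, and the other constraints are uniformly negative. Eventually $x_-$ and $x$ lie in a common ball, and $\mathcal A$ contains $I_-^*$ and $I^*$.

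The system $g_{\mathcal A}(x+d)+g_{\mathcal A}'(x)v=g_{\mathcal A}(x)+g_{\mathcal A}'(x)d$ has a solution of size $O(|d|^2)$. This solution is feasible for (3), so $v=O(|d|^2)$. Finally, subtracting the first equations of (1) at the two steps gives $\sum_{\mathcal A}(\mu-\mu_-)_i\nabla g_i(x)=O(\delta)$. □

LEMMA 3.2. *Under the hypotheses of Theorem* 3.1*, the non-null steps of Algorithm* 2 *eventually satisfy*

$$\nu_+\le(1-\rho)\nu+C\rho|d|^3, \tag{19}$$

$$|d|^3\le\tfrac12|d_-|^3+C\rho(\Gamma+\nu), \tag{20}$$

$$\alpha|d|^2\le CT,\qquad \theta(x)-L(x+d,\mu)\le CT, \tag{21}$$

$$|\nabla_xL(x+d,\mu)|+|g_{I^*}(x+d)|\le\alpha|d|+C\delta^2. \tag{22}$$

*Proof.* (a) Along non-null steps $B_k\to0$, and null steps do not change $\lambda$. So eventually $\lambda=\mu_-$, and Lemma 3.1 gives $M=\nabla_x^2L(x,\mu)+O(\delta)$. With (1), this proves (22).

(b) Put $x(\tau):=x+\tau d+\tau^2v$, $a:=g(x)+g'(x)d$ and $b:=g(x+d)+g'(x)v$. Taylor's formula gives, for $\tau\in[0,1]$,

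$$g(x(\tau))=(1-\tau)g(x)+(\tau-\tau^2)a+\tau^2b+O(\tau^2|d|^3).$$

We have $a\ll0$, $b\ll0$ and $\mu\cdot a=\mu\cdot b=0$. Therefore

$$\nu(x(\tau))\le(1-\tau)\nu+C\tau^2|d|^3,\qquad \mu\cdot g(x(\tau))=(1-\tau)\mu\cdot g(x)+O(\tau^2|d|^3).$$

The first relation proves (19). Next, $\nabla_xL(x,\mu)=O(|d|)$ and $\mu\cdot g'(x)d=-\mu\cdot g(x)$, so

$$L(x(\tau),\mu)=L(x,\mu)+\tau\big(f'(x)d-\mu\cdot g(x)\big)+\tfrac12\tau^2d\cdot Md+O(\tau^2|d|^2\delta).$$

Combining these three relations, we obtain

$$\theta(x(\tau))\le\theta(x)-\tau\Delta+\tau^2\big(\tfrac12d\cdot Md+C|d|^2\delta\big). \tag{23}$$

Set $e:=\theta(x)-L(x,\mu)=r\nu-\mu\cdot g(x)$. By (17) and $\mu_I\ge0$,

$$d\cdot Md=\Delta-\alpha|d|^2-e,\qquad e\ge-C\nu. \tag{24}$$

(c) If $\rho<1$, then $\tau=\rho/\beta$ was rejected, and (23), (24) give

$$|d|^3\le\Delta\le C\rho(\Delta+\nu+|d|^2\delta).$$

This is also true when $\rho=1$. If $|d|^3>\frac12|d_-|^3$, then $|d|^2\delta\le C|d|^3\le C\Gamma$, and (20) follows. Otherwise (20) is immediate.

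(d) We have $\theta(x)-\theta(x(1))\le\Gamma$. Indeed, this is an equality if $\rho=1$, and otherwise the left side is less than $\gamma\Delta$. So (23) and (24) give

$$\tfrac12(\Delta+\alpha|d|^2+e)\le\Gamma+C\delta^3 .$$

This proves the first part of (21). The second part follows as well, because by (1) and (24),

$$\theta(x)-L(x+d,\mu)=e+\tfrac12d\cdot Md+\alpha|d|^2+O(\delta^3)=\tfrac12(\Delta+\alpha|d|^2+e)+O(\delta^3).\qquad\square$$

## 4. A counterexample for exponents larger than three.

After a damped step, the multiplier corresponds to a point that the iterate has not reached. The resulting error in the Hessian can be of the order of the step. We use it to show that the restriction $p\le3$ is necessary.

THEOREM 4.1. *Let $p>3$ and $\varepsilon<\beta$. There is a polynomial problem in ten variables, depending on $p,\beta,\gamma$, with a single equality constraint whose gradient never vanishes, and a starting pair with the following properties. Every quadratic program has a unique stationary point. No null step occurs, so that Algorithms* 1 *and* 2 *coincide. All generated sequences are bounded, and the limit set is a circle of global solutions.*

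Choose $N=2n\ge6$ so large that $a:=(N-1)/2$ satisfies $p(a-1)>3a$. Define $A>0$ by $(1-\gamma)(2A+\beta^2)=\beta$. We start from the planar problem

$$\min\ A\Big(\frac{t^N}N+\frac{t\,c}{1-\beta}\Big)\ ;\qquad c:=t+\frac{t^2}2-z=0. \tag{25}$$

We write $s:=-d_t$ and $\omega:=v_t$. In this section, the constants in $O(\cdot)$ and $\asymp$ are independent of the step and of the small initial value $t_0$.

LEMMA 4.1. *Let $\varepsilon<\beta$, and apply Algorithm* 1 *to* (25)*, regarding the test* (2) *as always satisfied. For every small $t_0>0$ there is a run with unique stationary pairs in which $\alpha_k=0$, $\rho_k=\beta$, $r_k=2$, $t_k\downarrow0$ and*

$$s\asymp t^a,\quad |d|=O(t^a),\quad |v|=O(t^{2a}),\quad c\asymp t^{3a},\quad \Delta\asymp t^{3a},\quad \mu=O(t).$$

*Proof.* (a) Put $H:=\lambda/A+t/(1-\beta)$. On the linearized constraint, the cost of $Q_0$ is

$$A\big[t^{2a}d_t+\tfrac12(H+2at^{2a-1})d_t^2\big]+\text{constant}.$$

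For $H>0$ the stationary pair is unique. Since $c(x+d)=s^2/2$, we find

$$s=\frac{t^{2a}}{H+2at^{2a-1}},\qquad \mu=-\frac{A(t-s)}{1-\beta},\qquad \omega=-\frac{(1+t)s^2}{2(1+(1+t)^2)},$$

$$c(x+\rho d+\rho^2v)=(1-\rho)c-\rho^3s\omega+\tfrac12\rho^4\omega^2. \tag{26}$$

We first study the recursion obtained by imposing $\rho=\beta$ and $\lambda_+=\mu$, starting from $H_0=t_0^a$ and $c_0=\beta^2t_0^{3a}/4$. It reads

$$t_+=t-\beta s+\beta^2\omega,\qquad H_+=s+\beta^2\omega/(1-\beta).$$

(b) Let $h:=t^{a-1}$, $b:=a(2-\beta)/2$, $\ell:=\log(H/t^a)$ and $\tilde\ell:=\ell+bh$. Note that $h^2\le t^a$. As long as $|\tilde\ell|\le1$,

$$\log\frac{H_+}{t^a}=-\ell-2ahe^{-\ell}+O(t^a),\qquad \log\frac{t_+}t=-\beta he^{-\ell}+O(t^a).$$

Consequently

$$\tilde\ell_+=-\tilde\ell+2bh(1-e^{-\tilde\ell})+O(t^a).$$

The middle term lies between $0$ and $\tilde\ell$, so $|\tilde\ell_+|\le|\tilde\ell|+O(t^a)$. Since $t-t_+\asymp t^a$, the errors sum to $O(t_0)$. By induction, $\tilde\ell=O(t_0)$ at all steps. Thus $s=t^a(1+O(t_0))$ and $t_k\downarrow0$.

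By (26), $X:=c/t^{3a}$ satisfies

$$X_+=(1-\beta+O(t_0))X+\beta^3/4+O(t_0).$$

Hence $X=\beta^2/4+O(t_0)$ at all steps.

(c) We check that the algorithm follows this recursion. We have $\mu=O(t)$ and $Md=-\nabla_xL(x,\mu)=O(t)$, so step 5 gives $\lambda_+=\mu$. For $r\in[1,2]$ we have $\theta_r(x+d)\asymp t^{2a}$, whereas $\theta_r(x)=O(t^{2a+1})$. So the second case of step 2 applies, and $r_k=2$.

Then $\Delta=t^{3a}(A+\beta^2/2+O(t_0))$. By (26) and the choice of $A$, for $\rho\in\{1,\beta\}$,

$$\theta_2(x)-\theta_2(x+\rho d+\rho^2v)-\gamma\rho\Delta=\tfrac12\rho\,t^{3a}\big(\beta-\rho^2+O(t_0)\big).$$

This is negative for $\rho=1$ and positive for $\rho=\beta$. Hence $\rho_k=\beta>\varepsilon$, and $\alpha_k$ stays zero. □

*Proof of Theorem* 4.1. (a) We add variables that are driven by the planar run and do not act on it. They are $Y=(z_1,z_2,y)$ and $w$, both in $\mathbb R^2\times\mathbb C\cong\mathbb R^4$. Put

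$$u_1:=\tfrac12t^2-z_1,\qquad u_2:=\tfrac16t^3-z_2,\qquad G:=\big(u_1,\ u_2,\ (\mathrm itu_1+(1-\mathrm i)u_2)\,y\big).$$

In (25), replace $t^N$ by $(t^n+w\cdot G)^2$. The new cost is nonnegative on the feasible set, and it vanishes when $t=0$ and $w=0$.

Suppose that $w=0$, $t>0$ and $\mathrm itu_1+(1-\mathrm i)u_2\ne0$. Then $\partial G/\partial Y$ is invertible, and the $Y$-component of (1), with $\alpha=0$, gives $d_w=0$. The $(t,z)$-components of (1) are then those of the planar problem. The $w$-component is $t^nG+(t^nG)'d=0$, that is,

$$G'd=-\chi G,\qquad \chi:=1-ns/t, \tag{27}$$

which determines $d_Y$. The correction $v$ has no component along $Y$ or $w$. So $w$ stays zero, and $\mu$, $\Delta$ and all values of $\theta_r$ are those of the planar problem.

Start as in Lemma 4.1, with $w=0$, $y=1$, $u_1=t_0^{2a}$ and $u_2=t_0u_1$.

(b) By the first two components of (27), $(u_j)_+=(1-\beta\chi)u_j+R_j$, where

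$$R_1=\beta^2t\omega+\tfrac12(t_+-t)^2\asymp t^{2a},\qquad R_2-tR_1=-\tfrac12\beta^2t^2\omega+\tfrac16(t_+-t)^3=O(t^{2a+2}).$$

Since $0<1-\beta\chi\le1-\beta/2$ and $t/t_+=1+O(t_0)$, induction gives $u_1\asymp t^{2a}$. The quantity $D:=u_2-tu_1$ satisfies

$$D_+=(1-\beta\chi)D+R_2-tR_1+(t-t_+)(u_1)_+=(1-\beta\chi)D+O(t^{2a+2}).$$

So $D=O(t^{2a+2})$, and $\mathrm itu_1+(1-\mathrm i)u_2=tu_1(1+O(t))$ never vanishes.

(c) In view of the first two components, the last component of (27) reduces to

$$\mathrm iu_1(t\,d_y-sy)+(1-\mathrm i)u_2d_y=0 .$$

Hence

$$y_+=y\big(1+\mathrm i\beta s/t+O(s)\big).$$

We have $(s/t)^2=O(s)$ and $\sum s_k=O(t_0)$. So $|y|$ stays close to 1 and converges. The increments of the argument of $y$ are $(\beta+o(1))s_k/t_k$. They tend to zero, and their sum is infinite because $t_k\to0$. All other variables tend to zero. The limit set is therefore a circle of global solutions.

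It remains to check the two rules that involve the new components of $d$. We have $|d|=O(t^{a-1})$, $\Delta\asymp t^{3a}$ and $p(a-1)>3a$, so (2) holds at every step when $t_0$ is small. Also $Md=-\nabla_xL(x,\mu)=O(t)$, so step 5 still gives $\lambda_+=\mu$. □
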